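# A Short Convergence Proof for Tseng's Algorithm with Extrapolation from the Past for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Tongnoi: Tseng's algorithm with extrapolation from the past converges weakly to a solution of a solvable variational inequality on a closed convex subset of a real Hilbert space, provided that the operator is pseudo-monotone, $L$-Lipschitz continuous and sequentially weak-to-weak continuous, and that the stepsizes satisfy $0<\liminf\lambda_n\le\limsup\lambda_n<1/(2L)$. A single point on a line segment replaces both the usual sequence of perturbed test points and the appeal to Minty's lemma. As a result, the three assumptions on the operator are needed only on the feasible set.

*2020 Mathematics Subject Classification.* 47J20, 65K15.

*Key words and phrases.* variational inequality, pseudo-monotone operator, Tseng's algorithm, weak convergence.

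## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $F\colon\mathscr H\to\mathscr H$. The *variational inequality* $\mathrm{VI}(F,C)$ asks for a point $x^*\in C$ with

$$\langle F(x^*),z-x^*\rangle\ge 0,\quad\forall\,z\in C. \tag{1.1}$$

We write $\Omega$ for the set of these points and $P_C$ for the projection onto $C$.

Korpelevich's extragradient method [7] for (1.1) uses two projections and two values of $F$ per iteration. Popov [13] saved one value of $F$ by reusing an earlier one, and Tseng [15] saved one projection. Making both savings gives *Tseng's algorithm with extrapolation from the past* (FBF-EP), displayed in (3.1) below. For monotone $F$ it was studied by Böhm et al. [4] and, in its forward-reflected-backward form, by Malitsky and Tam [9]. Tongnoi [14, Theorem 3.1] proved its weak convergence when $\Omega\neq\emptyset$, the stepsizes are as in the abstract, and $F$ is pseudo-monotone, Lipschitz continuous and sequentially weak-to-weak continuous on $\mathscr H$.

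The delicate part is to show that a weak cluster point $p$ of the projected iterates $y_n$ solves (1.1). The algorithm yields $\liminf_n\langle F(y_n),z-y_n\rangle\ge0$ for $z\in C$, but pseudo-monotonicity applies only to inequalities that hold without error. The proof in [14], following Boţ, Csetnek and Vuong [5] (see also Vuong [16]), removes the error in several stages. It sets aside the case $F(p)=0$, bounds $\|F(y_n)\|$ from below, and inductively extracts a subsequence adapted to tolerances $\epsilon_k\downarrow0$. It then applies pseudo-monotonicity at the points

$$z+\epsilon_k\frac{F(y_{n_k})}{\|F(y_{n_k})\|^2}, \tag{1.2}$$

passes to the limit to obtain the Minty inequality, and returns to (1.1) by Minty's lemma [6, Lemma 2.1]. Since the points (1.2) may leave $C$, pseudo-monotonicity is required outside $C$. The same perturbation is used for quasimonotone operators by Liu and Yang [8] and in the recent papers [12, 17].

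Our proof needs none of these stages. If $z$ witnesses that $p$ is not a solution, we fix one point between $p$ and $z$ *before* passing to the limit, and obtain a contradiction at once. The argument stays in $C$, so it proves Theorem 3.1 of [14] and its finite-dimensional companion, Theorem 3.4 of [14], together.

Moving along a segment is Minty's classical device [10], and related arguments occur in the existence and stability theory of quasimonotone variational inequalities [1, 2]. The contribution here is its use in place of (1.2). The energy estimate in our proof is a condensed form of [14, (3.5)–(3.13)], with antecedents in [4, 9], and the last step is Opial's argument [11]. We prove both in full.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence.

**Definition 2.1.** The operator $F$ is

(a) *pseudo-monotone on $C$* if, for all $x,y\in C$,
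$$\langle F(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge0;$$

(b) *$L$-Lipschitz continuous on $C$*, where $L>0$, if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$;

(c) *sequentially weak-to-weak continuous on $C$* if $F(u_n)\rightharpoonup F(u)$ whenever $u_n,u\in C$ and $u_n\rightharpoonup u$.

We use only three standard facts about Hilbert spaces [3, Chapters 2 and 3]. Every bounded sequence has a weak cluster point. The set $C$ contains the weak limits of its sequences. Finally,

$$\langle u-P_Cu,\,P_Cu-z\rangle\ge0,\quad\forall\,u\in\mathscr H,\ \forall\,z\in C. \tag{2.1}$$

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. Let $F\colon\mathscr H\to\mathscr H$ be pseudo-monotone, $L$-Lipschitz continuous and sequentially weak-to-weak continuous, all on $C$, and suppose that $\Omega\ne\emptyset$. Given $x_0,y_{-1}\in\mathscr H$, define for $n\geq 0$*

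$$y_n=P_C\big(x_n-\lambda_nF(y_{n-1})\big),\qquad x_{n+1}=y_n+\lambda_n\big(F(y_{n-1})-F(y_n)\big), \tag{3.1}$$

*where $0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<1/(2L)$. Then $(x_n)$ and $(y_n)$ converge weakly to the same point of $\Omega$.*

*The idea of the proof.* The projection gives one inequality, (3.2). Tested at a solution, it produces a decreasing energy. Tested at an arbitrary point of $C$, it produces (3.4), which fails if some weak cluster point is not a solution.

*Proof.* Choose $\varepsilon>0$, $\theta\in(0,1)$ and $N\ge1$ such that $\lambda_n\ge\varepsilon$ and $4\lambda_n^2L^2\le\theta$ for all $n\ge N$. We consider only such $n$; in particular, $y_{n-1},y_n\in C$. By (3.1),

$$x_n-\lambda_nF(y_{n-1})-y_n=x_n-x_{n+1}-\lambda_nF(y_n),$$

so (2.1) gives

$$\lambda_n\langle F(y_n),y_n-z\rangle\le\langle x_n-x_{n+1},y_n-z\rangle,\quad\forall\,z\in C. \tag{3.2}$$

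*Step 1: a decreasing energy.* Let $x^*\in\Omega$, and put

$$E_n=\|x_n-x^*\|^2+\|x_n-y_{n-1}\|^2,\qquad d_n=\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2.$$

By (3.1), Lipschitz continuity and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$,

$$2\|x_{n+1}-y_n\|^2\le\frac\theta2\|y_n-y_{n-1}\|^2\le\theta d_n. \tag{3.3}$$

By (1.1) and pseudo-monotonicity, the left side of (3.2) is nonnegative for $z=x^*$. Hence

$$\begin{aligned}
0&\le2\langle x_n-x_{n+1},y_n-x^*\rangle\\
&=\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2-\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\\
&=E_n-E_{n+1}-d_n+2\|x_{n+1}-y_n\|^2\\
&\le E_n-E_{n+1}-(1-\theta)d_n.
\end{aligned}$$

Thus the nonnegative sequence $(E_n)$ decreases to a limit, and $d_n\to0$. It follows that $\|x_n-x^*\|$ converges, $x_n-y_n\to0$ and $x_{n+1}-y_n\to0$. In particular, $(x_n)$ and $(y_n)$ are bounded and the right side of (3.2) tends to $0$. Since $\lambda_n\ge\varepsilon$,

$$\limsup_{n\to\infty}\,\langle F(y_n),y_n-z\rangle\le0,\quad\forall\,z\in C. \tag{3.4}$$

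*Step 2: weak cluster points are solutions.* Let $x_{n_k}\rightharpoonup p$. Then $y_{n_k}\rightharpoonup p$, so $p\in C$. Suppose that $\langle F(p),p-z\rangle>0$ for some $z\in C$. By continuity of $F$ on $C$, there is a point $w$ strictly between $p$ and $z$ with $\langle F(w),p-z\rangle>0$. Note that $w\in C$, and that $p-w$ and $w-z$ are positive multiples of $p-z$. Therefore

$$\langle F(w),y_{n_k}-w\rangle\to\langle F(w),p-w\rangle>0.$$

For large $k$, pseudo-monotonicity now gives $\langle F(y_{n_k}),y_{n_k}-w\rangle\ge0$. Together with $F(y_{n_k})\rightharpoonup F(p)$, this yields

$$\langle F(y_{n_k}),y_{n_k}-z\rangle\ge\langle F(y_{n_k}),w-z\rangle\to\langle F(p),w-z\rangle>0,$$

contrary to (3.4). Hence $p\in\Omega$.

*Step 3: there is only one weak cluster point.* If $p$ and $q$ are weak cluster points of $(x_n)$, then by Steps 1 and 2 the sequence

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

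converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, so $p=q$. The bounded sequence $(x_n)$ therefore converges weakly to a point of $\Omega$. Since $x_n-y_n\to0$, the sequence $(y_n)$ has the same weak limit. □

**Remark 3.2.** (i) In finite dimensions, weak-to-weak continuity follows from Lipschitz continuity. Thus Theorem 3.1 contains [14, Theorem 3.4] as well as [14, Theorem 3.1].

(ii) Step 2 uses the weak continuity of $F$ directly. The perturbation argument (1.2) needs only the sequential weak lower semicontinuity of $\|F(\cdot)\|$, at the price of generalized monotonicity outside $C$; see [8, 12]. We do not treat that different set of hypotheses.

The following two variants require changes only before Step 2. In both, $C$, $F$ and $\Omega$ are as in Theorem 3.1.

**Remark 3.3** (Adaptive stepsizes). Let $\mu\in(0,1/2)$ and $\lambda_0>0$. Replace the stepsize assumption by the rule of [14, Remark 3.3],

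$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\right\},$$

where the fraction means $+\infty$ if its denominator vanishes. The sequence $(\lambda_n)$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}>0$, so $\lambda_n/\lambda_{n+1}\to1$. Moreover,

$$\|x_{n+1}-y_n\|\le\mu\,\frac{\lambda_n}{\lambda_{n+1}}\,\|y_n-y_{n-1}\|.$$

For any fixed $\theta\in(4\mu^2,1)$, inequality (3.3) therefore holds for all large $n$. The upper bound on the stepsizes was used only in (3.3), so the conclusion of Theorem 3.1 holds for this rule.

**Remark 3.4** (Constant relaxation). An open question in [14, Section 1] concerns the weak convergence of FBF-EP with relaxation. The proof above covers a *constant* parameter $\rho\in(0,1]$, with the relaxation taken as in [5]. Keep the stepsizes of Theorem 3.1 and the formula for $y_n$, and set

$$t_n=y_n+\lambda_n\big(F(y_{n-1})-F(y_n)\big),\qquad x_{n+1}=(1-\rho)x_n+\rho t_n.$$

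Then (3.2) and (3.3) hold with $t_n$ in place of $x_{n+1}$. Since $x_n-x_{n+1}=\rho(x_n-t_n)$, we recover (3.2) with $\rho\lambda_n$ in place of $\lambda_n$. Convexity of $\|\cdot\|^2$ gives

$$2\|x_{n+1}-y_n\|^2\le2(1-\rho)\|x_n-y_n\|^2+\rho\theta d_n.$$

With $E_n=(2-\rho)\|x_n-x^*\|^2+\rho\|x_n-y_{n-1}\|^2$, the computation in Step 1 becomes

$$\begin{aligned}
0&\le2(2-\rho)\langle x_n-x_{n+1},y_n-x^*\rangle\\
&=E_n-E_{n+1}-\rho d_n-2(1-\rho)\|x_n-y_n\|^2+2\|x_{n+1}-y_n\|^2\\
&\le E_n-E_{n+1}-\rho(1-\theta)d_n.
\end{aligned}$$

Again $(E_n)$ converges and $d_n\to0$, and the rest of the proof applies unchanged. Hence $(x_n)$ and $(y_n)$ converge weakly to the same point of $\Omega$. We make no claim for variable relaxation parameters.
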